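# All or Three: Which Invariant Features Survive Contrastive Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained representation has to serve tasks that are unknown during pre-training, so it matters which inputs it keeps apart. In the hidden representation data model of Shi et al. (2023), contrastive learning encodes each invariant feature once the norm $B$ of the representation is large enough. This suggests that features are acquired one after another as $B$ grows. We ask what the optimum keeps below these thresholds, and solve the problem exactly for the logistic contrastive loss, any finite distribution of invariant features, and sufficient output dimension. Either the optimal representation lets a linear probe realize *every* task on the invariant features, or it takes *at most three values*. Which case occurs is decided by $B$ and the two largest probabilities. A feature can be encoded, lost, and encoded again as $B$ increases. The reason is that the probabilities of confusing two values at the optimum factorize. For InfoNCE with infinitely many negative examples we prove the same dichotomy with three replaced by $(1+o(1))B^2/\log B^2$, and this is sharp.

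## 1 Introduction

Contrastive pre-training learns a representation from unlabeled data by matching two augmented views of an input against independent inputs. The representation is then frozen, and linear probes are trained on it for downstream tasks. Shi et al. (2023) study two goals of this approach: *universality* across tasks and *label efficiency* on each task. Both depend on what pre-training keeps. If two semantically different inputs receive the same representation, no number of labels can separate them.

In the data model of Shi et al., an input is generated from invariant features, which augmentation preserves, and spurious features, which it resamples. Their Theorem 2.2 gives each invariant feature a threshold $B_i$, such that the optimum encodes the feature whenever the norm is at least $B_i$. The threshold decreases with the feature's *spread*, the probability that two independent samples differ in this invariant feature alone. They read this as an ordering, in which a growing norm admits the more spread-out features first.

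That theorem gives a sufficient condition. In this work we ask: **what does the optimal representation keep below the thresholds, and does it really acquire features gradually?**

We show that it does not. Regard each possible vector of invariant features as one *value*. With the logistic loss, the optimum can do only three things:

- distinguish the most probable value from everything else;
- distinguish the two most probable values from each other and from everything else;
- map all values to affinely independent points.

No intermediate case exists, however many features there are and however uneven their probabilities.

We make the following contributions:

- For any number of negative examples, we prove that only the rarest values can be merged. Their total probability must be smaller than that of each unmerged value (Section 2.1).
- For the logistic loss, we solve for the optimal geometry under an arbitrary distribution and derive the all-or-three law, with an exact criterion for each case (Section 2.2).
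- We show that increasing the norm can remove a feature. In contrast, when no value is very likely, arbitrarily rare values remain easy to read out (Section 2.2).
- When negative examples are averaged inside the logarithm, we find the number that replaces three, including its leading constant (Section 2.3).

**Related Work on Optimal Contrastive Representations.** The logistic contrastive loss was analyzed by Arora et al. (2019), and the infinite-negative limit of InfoNCE (van den Oord et al., 2018) by Wang & Isola (2020). For equiprobable classes the optimum is a regular simplex (Graf et al., 2021; Awasthi et al., 2022). Dubois et al. (2022) characterize representations that support all invariant tasks. Awasthi et al. also treat unequal probabilities as a convex program over Gram matrices, which they study numerically.

The closest work is Nguyen et al. (2026). For a broad family of losses, they characterize the imbalanced optimum through a convex program and its symmetries, and show that minority classes merge under extreme imbalance. The convex reduction and the existence of our two-valued case are thus known. We solve the program and determine all the ways in which merging can occur.

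**Related Work on Imbalance and Distance Geometry.** Fang et al. (2021) identified minority collapse in supervised classification, and Thrampoulidis et al. (2022) described the imbalanced cross-entropy geometry under vanishing regularization. Our dual certificate is a stress matrix in the sense of Connelly (1982), and we use kernels of negative type (Schoenberg, 1938). To our knowledge, the rank-one form of the certificate and the resulting dichotomies are new.

## 2 Theoretical Analysis

Section 2.1 identifies which values can be merged. Section 2.2 solves the case of one negative example, and Section 2.3 considers many. All statements concern exact minimizers of the population loss. Logarithms are natural.

**Hidden Representation Data Model.** An input is $x=g(z_R,z_U)$, with independent invariant features $z_R$ and spurious features $z_U$. The positive example $x^+$ keeps $z_R$ and resamples $z_U$. Negative examples are independent copies of $x$. As in Shi et al., $z_R$ can be recovered from $x$. We assume that it takes $n\ge2$ values, labeled $1,\dots,n$, with probabilities $p_1\ge\dots\ge p_n>0$.

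**Contrastive Learning.** A representation is any measurable map $\phi$ into the sphere of radius $B>0$ in $\mathbb R^k$. We write $\beta=B^2$, which is the inverse temperature. We assume $k\ge n-1$. The threshold proof of Shi et al. also works in a wide regime, since it appends $n$ coordinates.

The *sampled* and *averaged* losses are

$$
L_N(\phi)=\mathbb E\log\Big(1+\sum_{l=1}^N e^{\phi(x)^\top(\phi(x_l^-)-\phi(x^+))}\Big),\qquad N=1,2,\dots,
$$

$$
\bar L_N(\phi)=\mathbb E\log\Big(\frac1N+\mathbb E_{x^-}e^{\phi(x)^\top(\phi(x^-)-\phi(x^+))}\Big),\qquad N\in(0,\infty].
$$

Here $L_1$ is the logistic loss used by Shi et al., and $L_N$ is InfoNCE. Up to a constant, $\bar L_N$ is the weighted limit used by Chuang et al. (2020), and $\bar L_\infty$ is the limit of Wang & Isola (2020).

If $\phi$ depends only on $z_R$, we call its distinct outputs *codewords* and denote their number by $m$. The *mass* of a codeword is its probability. We call $\phi$ *lossless* if $m=n$ and *lossy* otherwise. For points $u_i,u_j$ on the sphere, put $d_{ij}=\frac12\|u_i-u_j\|^2$.

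### 2.1 Which Values Can Contrastive Learning Merge?

**Theorem 2.1.** *For each of these losses, the optimal representation $\phi^*$ depends only on $z_R$ and is unique, up to null sets and orthogonal maps. If it is lossy, then the values $1,\dots,m-1$ have their own codewords, the values $m,\dots,n$ share one codeword, and*

$$p_{m-1}>p_m+\dots+p_n.$$

**Rarity Alone Does Not Cause Merging.** Merging requires a value that outweighs the entire tail after it. For example, the Zipf law $p_j\propto1/j$ on $n\ge4$ values is encoded without loss for every norm and every number of negative examples.

The proof also shows that $\phi^*$ spans at most $m-1$ dimensions. It therefore remains optimal in every output dimension $k\ge m-1$.

### 2.2 Analyzing the Thresholds: One Negative Example

In this section the loss is $L_1$. The quantity $1/(1+e^{d_{ij}})$ is the probability that the logistic model prefers a negative example at codeword $j$ to the positive example at codeword $i$.

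**Theorem 2.2.** *Let $u_1,\dots,u_m$ be the optimal codewords, with masses $P_1,\dots,P_m$. They are affinely independent, and there are $a_i>0$ with*

$$
\frac1{1+e^{d_{ij}}}=a_ia_j\quad(i\ne j),\qquad\quad \sum_iP_ia_iu_i=0. \tag{1}
$$

*Conversely, suppose that $a\in(0,1/\sqrt2)^n$ solves*

$$
\sum_{j\ne i}p_ja_j\log\Big(\frac1{a_ia_j}-1\Big)=\beta\sum_jp_ja_j\qquad(i=1,\dots,n). \tag{2}
$$

*Then $\phi^*$ is lossless, and its distances are given by (1).*

So one number per codeword describes the whole geometry. This leaves very little room for merging.

**Theorem 2.3 (All or three).** *Either $\phi^*$ is lossless, or it has at most three codewords. Moreover, with $\rho=1-p_1-p_2$:*

1. *For $n\ge3$, it has two codewords if and only if $e^{2\beta}\le(3p_1-1)/(1-p_1)$.*
2. *For $n\ge4$, it is lossy if and only if the optimal triple for the three-value distribution $(p_1,p_2,\rho)$ satisfies*
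$$2(1+e^{d_{12}})\ge(1+e^{d_{13}})(1+e^{d_{23}}). \tag{3}$$
3. *It is lossless whenever $\rho\beta e^\beta>2/e$.*

**The Optimum Is Fully Universal or Keeps Less Than Two Bits.** In the lossless case, affine independence lets a linear probe with a bias realize every function of $z_R$. In the lossy case, the representation carries at most $\log_23$ bits. For $n\ge4$, the way in which $\rho$ is divided among the remaining values has no effect on which case occurs.

The transition need not be monotone in the norm.

**Proposition 2.4.** *Let $n\ge4$, $p_1=p_2$, and $\rho\le0.06$. Then $\phi^*$ is lossless for all sufficiently small and all sufficiently large $B$. It has exactly three codewords on a nonempty open interval of $B$.*

**A Larger Norm Can Remove a Feature.** Let $z_R=(z_1,z_2,z_3)$ have the following distribution.

| value | $(0,0,0)$ | $(1,0,0)$ | $(2,0,0)$ | $(2,1,0)$ | $(0,0,1)$ |
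|---|---|---|---|---|---|
| probability | $0.47$ | $0.47$ | $0.02995$ | $0.02995$ | $0.0001$ |

On the interval in Proposition 2.4, the last three values merge and $\phi^*$ does not depend on $z_2$. Thus $z_2$ is encoded, lost, and encoded again. The feature $z_3$ is encoded at every norm, although its spread is about 19 times smaller. This is compatible with the sufficient thresholds of Shi et al., but it shows that spread does not determine the order of encoding.

When no value dominates, the probes also have small norm.

**Proposition 2.5.** *Suppose $p_1<1/4$. For any labels $y_1,\dots,y_n$ with arithmetic mean $\bar y$, there are $v,b$ such that $v^\top\phi^*(x)+b=y_{z_R}$ almost surely and*

$$\|v\|^2\le\frac{\sum_i(y_i-\bar y)^2}{(1-4p_1)B^2}.$$

A regular simplex requires $(1-1/n)\sum_i(y_i-\bar y)^2/B^2$. So for small $p_1$, the norm that enters standard sample complexity bounds is at most slightly larger than in the balanced case, however small $p_n$ is.

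### 2.3 Analyzing the Thresholds: Many Negative Examples

**Theorem 2.6.**

1. *If the optimum of $\bar L_N$ is lossy and has $m\ge3$ codewords, then*
$$(m-2)\log(m-2)<\beta+\log2,\qquad (m-3)\log(m-2)<\log(1+N). \tag{4}$$
*An optimum with $m\ge3$ that violates either inequality is lossless and has affinely independent codewords.*
2. *Let $q\ge2$ be an integer with $(q-1)\log(8q)\le\beta$. For $\bar L_N$ with $N\ge e^\beta$, some distribution has a lossy optimum with exactly $q+1$ codewords. The same holds for $L_N$ when $\beta=\log N$.*

**Many Negatives Allow Only a Few More Codewords.** The two parts match asymptotically. For $\bar L_\infty$, the largest number of codewords in a lossy optimum is

$$(1+o(1))\,\frac{B^2}{\log B^2}\qquad\text{as }B\to\infty.$$

For $\bar L_N$, the maximum over all norms is $(1+o(1))\log N/\log\log N$ as $N\to\infty$. At the common temperature $0.1$, where $\beta=10$, a lossy optimum of $\bar L_N$ has at most seven codewords.

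## 3 Conclusion and Future Work

We have determined what a sufficiently wide optimum of the logistic contrastive loss keeps: every value of the invariant features, or at most three groups of them. A sharp analogue holds for averaged negative examples. Three questions remain open. (1) Does a bound like (4) hold for the sampled loss with $1<N<\infty$? For that loss we prove only Theorem 2.1 and the lower bound. (2) What replaces the dichotomy when $k$ is much smaller than $n$? (3) Do trained networks show the temporary loss of features in Proposition 2.4?

## References

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

P. Awasthi, N. Dikkala, and P. Kamath. Do more negative samples necessarily hurt in contrastive learning? *ICML*, 2022.

C.-Y. Chuang, J. Robinson, Y.-C. Lin, A. Torralba, and S. Jegelka. Debiased contrastive learning. *NeurIPS*, 2020.

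R. Connelly. Rigidity and energy. *Inventiones Mathematicae*, 66, 1982.

Y. Dubois, T. Hashimoto, S. Ermon, and P. Liang. Improving self-supervised learning by characterizing idealized representations. *NeurIPS*, 2022.

C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 118, 2021.

F. Graf, C. Hofer, M. Niethammer, and R. Kwitt. Dissecting supervised contrastive learning. *ICML*, 2021.

T. Nguyen, S. Aeron, D. R. Brown III, and P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 44, 1938.

Z. Shi, J. Chen, K. Li, J. Raghuram, X. Wu, Y. Liang, and S. Jha. The trade-off between universality and label efficiency of representations from contrastive learning. *ICLR*, 2023.

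C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. *NeurIPS*, 2022.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

# Appendix

## A Proofs for Section 2.1

In the lemmas, probability vectors have positive entries but need not be sorted.

Suppose value $i$ is mapped to $u_i$. Put $G_{ij}=u_i^\top u_j=\beta-d_{ij}$ and $K_{ij}=e^{-d_{ij}}$. With $J_1,\dots,J_N$ drawn independently from $p$, the sampled and averaged losses become, respectively,

$$
F(G)=\sum_ip_i\,\mathbb E\log\Big(1+\sum_{l=1}^NK_{iJ_l}\Big),\qquad
F(G)=\sum_ip_i\log Z_i,
$$

where $Z_i=1/N+\sum_jp_jK_{ij}$. The following reduction is standard (cf. Awasthi et al., 2022; Nguyen et al., 2026).

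**Lemma A.1.** *The function $F$ has a unique minimizer on $\{G\succeq0:G_{ii}=\beta\}$. Every representation has loss at least $\min F$. Equality holds exactly when it is almost surely a function of $z_R$ with this Gram matrix.*

*Proof.* The feasible set is compact and convex, and $F$ is a positive combination of log-sum-exp functions of the off-diagonal entries. It is strictly convex. In the sampled case, the term with $J_1=\dots=J_N=j\ne i$ is strictly convex in $G_{ij}$. In the averaged case, $\log Z_i$ is strictly convex in $(G_{ij})_{j\ne i}$, because $Z_i$ contains the positive constant $p_i$.

Given $\phi$, let $\bar u_i=\mathbb E[\phi(x)\mid z_R=i]$. Apply Jensen's inequality over the spurious features, starting with the inner expectation in the averaged case. This replaces the exponent for anchor value $i$ and negative value $j$ by $\bar u_i^\top\bar u_j-\|\bar u_i\|^2$. The new exponent is zero for $j=i$, and at least $\bar u_i^\top\bar u_j-\beta$ otherwise.

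The matrix $G$ with diagonal $\beta$ and off-diagonal entries $\bar u_i^\top\bar u_j$ is feasible, so the loss is at least $F(G)$. The inequality is strict unless $\|\bar u_i\|=B$ for all $i$. That condition says that $\phi$ is almost surely constant given $z_R$. ∎

For all $i,j$, including $i=j$, define

$$A_{ij}=\tfrac12\big(\psi_i(K_{ij})+\psi_j(K_{ij})\big),$$

where in the sampled and averaged cases, respectively,

$$\psi_i(K)=\mathbb E\frac{K}{1+K+\sum_{l=2}^NK_{iJ_l}},\qquad\quad\psi_i(K)=\frac K{Z_i}.$$

For $L_1$ this gives $A_{ij}=1/(1+e^{d_{ij}})$. In every case, $A_{ij}$ depends only on $u_i$, $u_j$, and the measure $\sum_lp_l\delta_{u_l}$.

**Lemma A.2 (Certificate).** *Points $u_1,\dots,u_n$ on the sphere are optimal if and only if there are numbers $\nu_i$ with*

$$
\sum_jp_jA_{ij}u_j=-\nu_iu_i\quad\text{for all }i,\qquad M:=A+\operatorname{diag}(\nu_i/p_i)\succeq0. \tag{5}
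$$

*Proof.* For $i<j$, the derivative of $F$ in the variable $G_{ij}=G_{ji}$ is $2Np_ip_jA_{ij}$ in the sampled case and $2p_ip_jA_{ij}$ in the averaged case. The matrix $\beta I$ is strictly feasible. By the KKT conditions, $G$ is optimal exactly when some $S\succeq0$ with off-diagonal entries $p_ip_jA_{ij}$ satisfies $SG=0$. Writing $S=\operatorname{diag}(p)M\operatorname{diag}(p)$ gives (5). ∎

We record three consequences.

- All entries of $M$ are positive, since $M\succeq0$ has positive off-diagonal entries. Hence a positive combination of the codewords vanishes. There are at least two codewords, and they span at most $m-1$ dimensions.
- By compactness and uniqueness, the optimal $G$ is continuous in $p$. So is $\nu_i=-\beta^{-1}\sum_jp_jA_{ij}G_{ij}$.
- If $p_i=p_j$, exchanging $i$ and $j$ preserves the optimal $G$. In particular, $\nu_i=\nu_j$.

By (5), values with the same codeword have the same $\nu$. Call a codeword *absorbing* if its $\nu$ is nonnegative.

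**Lemma A.3 (Merging and splitting).** *At an optimum:*

1. *A codeword shared by two values is absorbing.*
2. *Values at the same codeword may be replaced by one value with their total probability.*
3. *A value at an absorbing codeword may be split into several values in any proportions, all placed at that codeword.*

*Both operations preserve optimality and the numbers $\nu$.*

*Proof.* If $u_i=u_j$, testing $M$ against $e_i-e_j$ gives $\nu_i(1/p_i+1/p_j)\ge0$.

The two operations preserve the measure on the sphere, and hence the equations in (5). Consider a group $I$ of coincident values with total probability $P_I$. The form $x^\top Ax$ depends on $(x_i)_{i\in I}$ only through their sum. By Cauchy–Schwarz,

$$\sum_{i\in I}\frac{x_i^2}{p_i}\ge\frac{(\sum_{i\in I}x_i)^2}{P_I},$$

with equality when $x_i\propto p_i$ on $I$. The equality case shows that merging preserves $M\succeq0$. The inequality shows that splitting does so when $\nu\ge0$. ∎

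**Lemma A.4.** *An absorbing codeword has strictly smaller mass than every other codeword. In particular, there is at most one.*

*Proof.* Merge values so that each codeword is a single value. Let $C$ be absorbing, and let $J\ne C$.

Suppose $P_J<P_C$. Split $C$ into $C_1,C_2$ with $P_{C_1}=P_J$. Exchanging $C_1$ and $J$ preserves the optimal Gram matrix, so $G_{JC_2}=G_{C_1C_2}=\beta$. This contradicts $u_J\ne u_C$.

Suppose $P_J=P_C$. Then $\nu_J=\nu_C\ge0$, so both values can be split into halves. Exchanging one half of each gives the same contradiction. ∎

**Proof of Theorem 2.1.** The optimal Gram matrix has rank at most $m-1\le k$. Since $z_R$ can be recovered from $x$, some representation realizes it. Lemma A.1 gives invariance and uniqueness. By Lemmas A.3 and A.4, at most one codeword is shared, and its mass is smaller than the probability of every value outside it. ∎

## B Proofs and More Analysis for Section 2.2

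### B.1 Lemmas for a more general setting

The first lemma reduces the counting of codewords to a borderline case.

**Lemma B.1.** *Fix any of the losses and a norm. Suppose some optimum has $m$ codewords, one of them absorbing. Then some distribution on $m$ values has an optimum with $m$ distinct codewords, with $\nu_C=0$ for one value $C$ and $\nu_i<0$ for all others.*

*Proof.* Merge values so that each codeword is a single value. Let $C$ be absorbing, and let $J$ be a lightest value other than $C$. Move probability continuously from $J$ to $C$ until they are equally likely, and follow the optimum.

We have $u_J\ne u_C$ throughout. Otherwise we could merge $J$ and $C$ and split them in their original proportions. By Lemma A.3, the initial distribution would then have an optimum with $u_J=u_C$, contrary to uniqueness.

At the end of the path $\nu_C=\nu_J$, and both are negative by Lemma A.4. So $\nu_C=0$ at some point of the path.

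At that point $u_C$ is the only absorbing codeword, and hence the only one that could be shared. If it were shared with a value $l\notin\{C,J\}$, its mass would exceed $P_l\ge P_J$. This contradicts Lemma A.4. Thus all $m$ codewords are distinct. ∎

The next lemma is the main step. For the averaged loss, put $r_i=1/Z_i$. Define the decreasing functions

$$
D_{ij}(x)=\log\Big(\frac1x-1\Big)\ \text{ for }L_1,\qquad D_{ij}(x)=\log\frac{r_i+r_j}{2x}\ \text{ for }\bar L_N.
$$

They satisfy $D_{ij}(A_{ij})=d_{ij}$, including when $i=j$.

**Lemma B.2 (Rank one).** *Consider $L_1$ or $\bar L_N$. Suppose distinct points $u_1,\dots,u_m$ are optimal for $P$, and all $\nu_i\le0$. Then $M=aa^\top$ for a positive vector $a$. Put*

$$E_{ij}=D_{ij}(a_ia_j),\qquad s_i=E_{ii},\qquad w_i=\frac{P_ia_i}{\sum_jP_ja_j}.$$

*Then $s_i\ge0$, with equality exactly when $\nu_i=0$. Also $\sum_iw_iu_i=0$, and*

$$\sum_jw_jE_{ij}-w_is_i=\beta\quad\text{for all }i, \tag{6}$$

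$$\Big\|\sum_ix_iu_i\Big\|^2\ge\sum_is_ix_i^2\quad\text{whenever }\sum_ix_i=0. \tag{7}$$

*In particular, the points are affinely independent.*

*Proof.* Define

$$a=\frac{MP}{\sqrt{P^\top MP}},\qquad T=\operatorname{diag}(P)\,(M-aa^\top)\operatorname{diag}(P).$$

The vector $a$ is positive. By Cauchy–Schwarz, $0\preceq T\preceq S$, where $S$ is as in Lemma A.2. By construction, $T\mathbf 1=0$. Since $\langle S,G\rangle=0$, we get $\langle T,G\rangle=0$, and therefore

$$\sum_{i\ne j}T_{ij}d_{ij}=0. \tag{8}$$

We have $a_i^2\le M_{ii}\le A_{ii}$. For $L_1$ this gives $a_ia_j\le1/2$, so $E$ is well defined in both cases. It also gives $s_i\ge0$, with strict inequality when $\nu_i<0$. By Lemma A.4, at most one $s_i$ vanishes.

Next, $x^\top Ex\le0$ whenever $\sum_ix_i=0$. Indeed, up to terms depending on only one index, $E_{ij}$ equals

$$
-\sum_{l\ge1}\frac{a_i^la_j^l}{l}\qquad\text{or}\qquad\int_0^\infty\big(e^{-t}-e^{-tr_i}e^{-tr_j}\big)\frac{dt}t,
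$$

and both kernels have this property. Since $T\succeq0$ and $T\mathbf1=0$, it follows that $\langle T,E\rangle\le0$.

For $i\ne j$, the entry $T_{ij}$ has the sign of $A_{ij}-a_ia_j$. Since $D_{ij}$ is decreasing, $T_{ij}d_{ij}\le T_{ij}E_{ij}$. Together with (8), this gives

$$0\le\sum_{i\ne j}T_{ij}E_{ij}=\langle T,E\rangle-\sum_iT_{ii}s_i\le-\sum_iT_{ii}s_i.$$

So all but at most one of the diagonal entries of $T$ vanish. Positive semidefiniteness and $T\mathbf1=0$ now force $T=0$.

Hence $M=aa^\top$. Consequently $d_{ij}=E_{ij}$ for $i\ne j$, and $s_i=0$ exactly when $\nu_i=0$. Equation (5) becomes $\sum_jw_ju_j=0$, and its inner product with $u_i$ gives (6). For $\sum_ix_i=0$, we have $x^\top Gx=-x^\top Ex+\sum_is_ix_i^2$, which gives (7). Such a vector $x$, if nonzero, has at least two nonzero entries, so the right side of (7) is positive. ∎

The last lemma supplies our examples.

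**Lemma B.3.** *Let $q\ge2$, and let $v_1,\dots,v_q$ be the unit vertices of a centered regular simplex, orthogonal to a unit vector $e$. For $\tau,\varepsilon\in(0,1)$, place mass $\varepsilon$ at $u_C=Be$ and mass $(1-\varepsilon)/q$ at each*

$$u_i=B\big(\sqrt{1-\tau^2}\,v_i-\tau e\big).$$

*Then $d_{1C}=\beta(1+\tau)$ and $d_{12}=\beta(1-\tau^2)q/(q-1)$. For any of the losses, this configuration is optimal if*

$$\varepsilon A_{1C}=\tau(1-\varepsilon)A_{12}. \tag{9}$$

*In that case, $C$ is absorbing exactly when $A_{1C}^2\ge A_{12}A_{CC}$.*

*Proof.* The distances follow from $v_i^\top v_j=-1/(q-1)$. Set $a_i=\sqrt{A_{12}}$ for $i\le q$, and $a_C=A_{1C}/\sqrt{A_{12}}$. By symmetry, $M=aa^\top$ agrees with $A$ off the diagonal. Condition (9) says that $\sum_jP_ja_ju_j=0$, so (5) holds. Finally, $\nu_C$ has the sign of $a_C^2-A_{CC}$. ∎

### B.2 Proofs of Theorem 2.2 and Theorem 2.3

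**Lemma B.4.** *For $L_1$, an optimum with an absorbing codeword has at most three codewords.*

*Proof.* By Lemma B.1, we may assume that the codewords are distinct values, with $\nu_C=0$ and all other $\nu_i<0$. Apply Lemma B.2. Then $a_C^2=1/2$, and $y_i:=a_C/a_i$ exceeds 1 for $i\ne C$. In these variables, $E_{ij}=\log(2y_iy_j-1)$.

Put $\eta_j=1/(2y_j-1)\in(0,1]$ and $\eta=\sum_jw_j\eta_j$. Subtracting (6) at $C$ from (6) at $i\ne C$ gives

$$
\begin{aligned}
w_i\log(2y_i^2-1)&=\sum_jw_j\log\big((1-\eta_j)y_i+\eta_j(2y_i-1)\big)\\
&\ge(1-\eta)\log y_i+\frac\eta2\log(2y_i^2-1).
\end{aligned}
$$

Here we used concavity of the logarithm and $(2y-1)^2\ge2y^2-1$. Thus

$$w_i\ge(1-\eta)f(y_i)+\frac\eta2\ge f(y_i),\qquad\text{where } f(y):=\frac{\log y}{\log(2y^2-1)}\le\frac12. \tag{10}$$

Suppose there are three indices other than $C$, say $1,2,3$, and let $\sigma=\sum_{i=1}^3f(y_i)$. Since $w_C>0$, summing (10) gives $1>(1-\eta)\sigma+\frac32\eta$. This forces $\sigma<1$. Using also $\eta\ge\sum_{i=1}^3f(y_i)\eta_i$, we obtain

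$$1>\sigma+\frac\eta2\ge\sum_{i=1}^3f(y_i)\,\frac{4y_i-1}{4y_i-2}. \tag{11}$$

The function $f$ is increasing, because $t\mapsto\log(2e^{2t}-1)$ is concave and vanishes at zero. Moreover, $f(1^+)=1/4$. We have $f(5/4)>2/7$ since $(5/4)^7>(17/8)^2$, and $f(2)>1/3$ since $8>7$. This gives the following lower bounds.

| range of $y$ | $f(y)$ | $(4y-1)/(4y-2)$ |
|---|---|---|
| $(1,5/4]$ | $1/4$ | $4/3$ |
| $[5/4,2]$ | $2/7$ | $7/6$ |
| $[2,\infty)$ | $1/3$ | $1$ |

Each summand in (11) is therefore at least $1/3$, a contradiction. ∎

**Proof of Theorem 2.2.** Merge values so that each codeword is a single value. If all $\nu_i\le0$, apply Lemma B.2. Otherwise $m\le3$ by Lemma B.4. Up to three distinct points on a sphere are affinely independent, so $G$ has rank at least $m-1$. Since $SG=0$, the matrix $M$ has rank one. Its entries are positive, so $M=aa^\top$ with $a>0$, and (5) gives (1).

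For the converse, put $E_{ij}=\log(1/(a_ia_j)-1)>0$. Define $G_{ii}=\beta$ and $G_{ij}=\beta-E_{ij}$ for $i\ne j$. As in Lemma B.2, the form $x^\top Gx$ is nonnegative on $\sum_ix_i=0$. By (2), $G$ annihilates the vector $(p_ia_i)_i$, which lies outside that hyperplane. Hence $G\succeq0$. The certificate $M=aa^\top$ proves optimality, and all distances are positive. ∎

**Proof of Theorem 2.3.** A lossy optimum has an absorbing codeword, so Lemma B.4 gives the dichotomy.

(1) By Theorem 2.1, a two-codeword optimum has masses $p_1$ and $1-p_1$, and the second codeword $C$ is absorbing. Conversely, if the second codeword is absorbing for this two-value distribution, splitting it gives the optimum for $p$.

For two values the optimum is antipodal, and (5) gives

$$M_{CC}=\frac{p_1}{(1-p_1)(1+e^{2\beta})}.$$

The condition $M_{CC}\ge A_{CC}=1/2$ is the stated inequality.

(2) In a lossy optimum the values $3,\dots,n$ share a codeword. By Lemma A.3, the optimum is therefore lossy exactly when $u_3$ is absorbing for $(p_1,p_2,\rho)$. There are three cases.

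- If the three points are distinct, then $M=aa^\top$, so $M_{33}=A_{13}A_{23}/A_{12}$. The condition $M_{33}\ge1/2$ is (3).
- If $u_3$ equals $u_1$ or $u_2$, it is absorbing, and (3) holds with equality.
- If $u_1=u_2\ne u_3$, then $u_3$ is not absorbing by Lemma A.4, and (3) fails.

(3) In a lossy optimum, the shared codeword $C$ has mass $P_C\ge\rho$ and $\nu_C\ge0$. Taking the inner product of its equation in (5) with $u_C$ gives

$$
\frac{\beta\rho}2\le\beta\Big(\frac{P_C}2+\nu_C\Big)=\sum_{J\ne C}P_J\frac{d_{CJ}-\beta}{1+e^{d_{CJ}}}\le\max_{d\ge\beta}\,(d-\beta)e^{-d}=e^{-\beta-1}.
$$

Hence $\rho\beta e^\beta\le2/e$. ∎

### B.3 Implications for feature encoding and linear probing

**Proof of Proposition 2.4.** Use Lemma B.3 with $q=2$ and $\varepsilon=\rho$. Condition (9) becomes

$$\frac\rho{1-\rho}=\tau\,\frac{1+e^{\beta(1+\tau)}}{1+e^{2\beta(1-\tau^2)}}. \tag{12}$$

The right side increases strictly on $\tau\in[0,1]$, from zero to more than one. So there is a unique solution $\tau(\beta)$, and it is continuous in $\beta$. By Theorem 2.3, the optimum is lossy exactly when $\Phi(\beta,\tau(\beta))\ge0$, where

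$$\Phi(\beta,\tau)=2\big(1+e^{2\beta(1-\tau^2)}\big)-\big(1+e^{\beta(1+\tau)}\big)^2.$$

As $\beta\to0$, we have $\tau(\beta)\to\tau_0=\rho/(1-\rho)$ and $\Phi/\beta\to-4\tau_0(1+\tau_0)<0$. So the optimum is lossless for small $\beta$. It is lossless for large $\beta$ by Theorem 2.3(3).

Now take

$$\tau_*=\frac{\log(8/7)}{\log4},\qquad\beta_*=\frac{\log2}{1+\tau_*}.$$

The two exponentials in $\Phi$ equal $7/2$ and $2$, so $\Phi(\beta_*,\tau_*)=0$. The right side of (12) equals $2\tau_*/3>0.064>\rho/(1-\rho)$. Therefore $\tau(\beta_*)<\tau_*$.

Since $\Phi$ is strictly decreasing in $\tau$, we get $\Phi(\beta,\tau(\beta))>0$ at and near $\beta_*$. There are three codewords rather than two because $p_1<1/2$. ∎

**Proof of Proposition 2.5.** An absorbing codeword would force $p_1>1/3$, by Lemmas A.4 and B.4. So the optimum is lossless, all $\nu_i<0$, and Lemma B.2 applies.

Let $i$ minimize $a_i$, and let $l$ maximize $a_l$. Then $w_i\le p_i\le p_1$. Since $s_i\ge E_{ij}$ for all $j$, equation (6) gives $s_i\ge\beta$. Subtracting (6) at $l$ from (6) at $i$ gives

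$$w_is_i\ge\sum_jw_j(E_{ij}-E_{lj})\ge\log\frac{a_l}{a_i}\ge\frac{s_i-s_l}4.$$

The last step holds because the derivative of $\log(a^{-2}-1)$ with respect to $\log(1/a)$ is $2/(1-a^2)\le4$. Thus

$$\min_js_j=s_l\ge(1-4p_1)\beta.$$

Consider the functional $\sum_jx_ju_j\mapsto\sum_jx_j(y_j-\bar y)$, defined for $\sum_jx_j=0$. By (7), it is well defined, and its squared norm is at most the claimed bound. Let $v$ represent it. Then $y_j-v^\top u_j$ does not depend on $j$, and we take this constant as $b$. ∎

## C Proofs for Section 2.3

### C.1 The upper bound in Theorem 2.6

We prove (4) whenever the optimum has $m\ge3$ codewords and one is absorbing. This covers lossy optima. It also gives the second assertion of part 1: if (4) fails, then all $\nu_i<0$, so no codeword is shared and Lemma B.2 applies.

By Lemmas B.1 and B.2, we may assume that $M=aa^\top$, $s_C=0$, and $s_i>0$ for $i\ne C$. Since $\sum_jw_ju_j=0$ and there are at least three distinct points, the triangle inequality gives $w_i<1/2$.

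Put $t_i=\log(r_C/r_i)$. From $a_i^2=r_ie^{-s_i}$ we get

$$E_{ij}=\frac{s_i+s_j}2+\log\cosh\frac{t_i-t_j}2,\qquad\frac{a_C}{a_i}=e^{(s_i+t_i)/2}.$$

**Step 1: The $t_i$ have a common sign.** Let $\Lambda(t)=\sum_jw_j\log\cosh\frac{t-t_j}2$. This function is convex, with $|\Lambda'|<1/2$. Subtracting (6) at $C$ from (6) at $i\ne C$ gives

$$0<s_i(1-2w_i)=2\big(\Lambda(0)-\Lambda(t_i)\big)<|t_i|. \tag{13}$$

The set $\{t:\Lambda(t)<\Lambda(0)\}$ is an interval that excludes zero. So all $t_i$ with $i\ne C$ have the same sign.

**Step 2: The sign is positive.** Put $\kappa=\sum_jP_ja_j$, and define the increasing function

$$H(r)=\sum_jw_j\frac{2r}{r+r_j}.$$

For $j\ne i$ we have $K_{ij}=2a_ia_j/(r_i+r_j)$, while $K_{ii}=1=e^{s_i}a_i^2/r_i$. Multiplying the definition of $Z_i$ by $r_i$ gives

$$1-\frac{r_i}N=\kappa a_i\big(H(r_i)+w_i(e^{s_i}-1)\big).$$

Dividing by the same identity at $C$ yields

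$$\frac{H(r_i)+w_i(e^{s_i}-1)}{H(r_C)}=e^{(s_i+t_i)/2}\,\frac{1-r_i/N}{1-r_C/N}. \tag{14}$$

Suppose the common sign is negative. Then $r_C$ is the smallest $r_j$, so $H(r_C)\le1$ and $H(r_i)\ge H(r_C)$. The last fraction in (14) is at most one. Hence, by convexity of the exponential,

$$e^{(s_i-|t_i|)/2}\ge1+w_i(e^{s_i}-1)\ge e^{w_is_i}.$$

This contradicts (13). So $t_i>0$ for all $i\ne C$.

**Step 3: A small weight forces a large $s_i$.** Now $r_C$ is the largest $r_j$. Thus $H(r_C)\ge1$ and $H(r_i)\le H(r_C)$, and the last fraction in (14) is at least one. Write $w=w_i$ and $s=s_i$ for $i\ne C$. Equations (13) and (14) give

$$1+w(e^s-1)\ge e^{(s+t_i)/2}>e^{(1-w)s}.$$

Rearranging, and using concavity of $x\mapsto1-e^{-xs}$, we get

$$w(1-e^{-s})>e^{-ws}\big(1-e^{-(1-w)s}\big)\ge e^{-ws}(1-w)(1-e^{-s}).$$

Therefore

$$w_is_i>\log\frac{1-w_i}{w_i}\qquad(i\ne C). \tag{15}$$

**Step 4: Counting.** Use (6) at $C$, the bound $\log\cosh(t/2)\ge t/2-\log2$, and then (13) and (15):

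$$
\beta+\log2\ge\sum_{i\ne C}w_i\frac{s_i+t_i}2>\sum_{i\ne C}(1-w_i)w_is_i>\sum_{i\ne C}(1-w_i)\log\frac{1-w_i}{w_i}.
$$

The last summand is convex and decreasing in $w_i\in(0,1/2]$, and the average of these $m-1$ weights is less than $1/(m-1)$. By Jensen's inequality, the sum is at least $(m-2)\log(m-2)$. This is the first inequality in (4).

For the second, we may assume that $N$ is finite. Choose $i\ne C$ with $w_i<1/(m-1)$. Since $1/N<Z_j\le1+1/N$ for every $j$, equations (13) and (15) give

$$\log(1+N)>t_i>\Big(\frac1{w_i}-2\Big)\log\Big(\frac1{w_i}-1\Big)>(m-3)\log(m-2).\qquad∎$$

### C.2 The lower bound in Theorem 2.6

Use the configuration of Lemma B.3. For fixed $\beta$ and $N$, the entries of $A$ are positive and continuous on $(\tau,\varepsilon)\in[0,1]^2$. By the intermediate value theorem, (9) has a solution $\varepsilon\in(0,1)$ for every $\tau\in(0,1)$, and these solutions tend to zero with $\tau$.

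It suffices to show that $A_{1C}^2>A_{12}A_{CC}$ at $\tau=\varepsilon=0$. Then $C$ is absorbing for small $\tau>0$, and splitting it gives a lossy optimum with $q+1$ codewords. At $\tau=\varepsilon=0$, we have $K_{1C}=e^{-\beta}$ and $K_{12}=e^{-\beta q/(q-1)}$.

For $\bar L_N$ with $N\ge e^\beta$, we have $r_C=1/(1/N+e^{-\beta})\ge e^\beta/2$ and $r_1\le q$. Hence

$$A_{1C}>\frac{e^{-\beta}r_C}2,\qquad A_{12}\le qK_{12},\qquad A_{CC}=r_C.$$

For $L_N$ with $\beta=\log N$, we have $\psi_C(K_{1C})=1/(2N)$. Also $\mathbb E[1/(1+X)]\le q/N$ for $X\sim\operatorname{Bin}(N-1,1/q)$. Hence

$$A_{1C}>\frac1{4N},\qquad A_{12}\le\frac{qK_{12}}N,\qquad A_{CC}\le\frac12.$$

In both cases,

$$\frac{A_{1C}^2}{A_{12}A_{CC}}>\frac{e^{\beta/(q-1)}}{8q}\ge1.\qquad∎$$
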